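# Convergence of Block Quasi-Newton Algorithms to Nonstationary Points of a Convex Quartic in Four Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block quasi-Newton algorithms minimize a function from several initial guesses at once, and on quadratics they share the finite termination of block conjugate gradients. We show that an arbitrarily small convex perturbation of a quadratic can destroy convergence itself. Let $f(x)=\frac12x^TGx+\frac{\varepsilon}{4}(x^TGx)^2$ on $\mathbb R^4$, where $G$ is symmetric positive definite with distinct eigenvalues and $\varepsilon>0$. Apply block-BFGS or block-DFP with two initial guesses, the identity as initial matrix, exact subspace minimization and exact arithmetic, without deflation or restarts. For almost every pair of guesses, both sequences converge, with R-order $2.1149\ldots$, to points that are not stationary. The best error reduction that can be guaranteed for the entire run is that of one steepest descent step. A second uniformly convex function shows that failure can also occur when symmetry, positive definiteness and the secant condition hold at every step.

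## 1. INTRODUCTION

O'Leary and Yeremin [7] proposed minimizing a function of $n$ variables from $p$ initial guesses that share one approximate Hessian and one $p$-dimensional search space. They proved that their block-BFGS and block-DFP algorithms minimize a convex quadratic in at most $\lceil n/p\rceil$ steps if the search directions remain independent. They left general functions for later study.

For $p=1$ the passage to general functions is classical. With exact line searches, DFP converges from every starting point on a smooth uniformly convex function (Powell [8]), and BFGS generates the same points (Dixon [3]). One might expect $p=2$ to be safer still, since each guess is then improved over a plane containing its own quasi-Newton direction.

We test this expectation on the uniformly convex polynomial

$$f(x)=\tfrac12x^TGx+\tfrac{\varepsilon}{4}(x^TGx)^2,\qquad \varepsilon>0, \tag{1}$$

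with $G$ symmetric positive definite. Take $n=4$ and $p=2$, let $G$ have distinct eigenvalues, start from the identity matrix, and minimize exactly over each search space. If $\varepsilon$ were zero, almost every pair of guesses would reach the minimizer in two steps. We prove that for every $\varepsilon>0$, *almost every pair converges to a pair of nonstationary points*. The result concerns the algorithms in exact arithmetic, without deflation or restarts.

The cause is a resonance. While the errors decrease rapidly, the angle between them also decreases, and both have the same order $1+\sqrt2$. The angle appears in the denominator of the recurrence for the errors, and eventually it stops their decrease.

Section 2 reduces the algorithms to a recurrence for $p\times p$ Gram matrices. Section 3 classifies the orbits of this recurrence and proves the main result, Theorem 5. Section 4 determines the worst case and gives an example in which symmetric positive definite secant updates exist at every step. Earlier work is compared with ours in the final section.

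## 2. THE BLOCK QUASI-NEWTON FAMILY WHEN $n=2p$

The columns $x_{k1},\dots,x_{kp}$ of $x_k\in\mathbb R^{n\times p}$ are the current points, and $g_k$ holds their gradients. We take $B_0=I$. Step $k$ is as follows.

1. Form the search space $\mathcal V_k=\operatorname{range}(B_k^{-1}g_k)$.
2. For each $i$, let $x_{k+1,i}$ minimize $f$ over $x_{ki}+\mathcal V_k$.
3. Compute $B_{k+1}$ using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The columns of $g_{k+1}$ are orthogonal to $\mathcal V_k$, so the directions can remain independent only if $n\ge2p$. Thus $n=4$, $p=2$ is the smallest nondegenerate block problem.

### 2.1. Independence of the Update Formula

We need only a weak form of the secant condition.

**ASSUMPTION 1.** $B_{k+1}$ is nonsingular and $\operatorname{range}(B_{k+1}^Ts_k)=\operatorname{range}(y_k)$.

Every nonsingular symmetric matrix with $B_{k+1}s_k=y_k$ qualifies. To describe other examples, omit the index $k$, suppose that $s^Ty$ is nonsingular, and put $P=I-y(s^Ty)^{-1}s^T$ and $H=B^{-1}$. The block-DFP and block-BFGS updates are, respectively,

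$$B_+=PBP^T+yCy^T,\qquad H_+=P^THP+sCs^T, \tag{2}$$

where $C=(s^Ty)^{-1}$ in [7]. Since $Py=0$ and $P^Ts=0$, both satisfy Assumption 1 whenever $C$ and the updated matrix are nonsingular.

For a nonquadratic function, $s^Ty$ is usually not symmetric [10]. One may then replace $C$ by any symmetric positive definite matrix, and we call the result a *symmetrized* update. Such updates preserve positive definiteness, because $y^T$ is injective on $\ker P^T=\operatorname{range}(s)$ and $s^T$ is injective on $\ker P=\operatorname{range}(y)$.

Under Assumption 1 we have $y_k=B_{k+1}^Ts_kR$ for some matrix $R$. Hence $y_k^TB_{k+1}^{-1}g_{k+1}=R^Ts_k^Tg_{k+1}=0$, and counting dimensions gives our first result.

**THEOREM 1.** *Let $n=2p$ and let Assumption 1 hold. If $y_k$ and $g_{k+1}$ have rank $p$, then $\mathcal V_{k+1}=\operatorname{range}(y_k)^\perp$.*

Under these conditions all updates produce the same points. The rule in Theorem 1 is invariant under linear changes of variables and under scaling of $f$.

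### 2.2. A Recurrence for Gram Matrices

For the function (1), put $z=\varepsilon^{1/2}G^{1/2}x$, so that $\varepsilon f=\frac12\|z\|^2+\frac14\|z\|^4$. From now on $s_k,y_k,g_k,\mathcal V_k$ refer to this function of $z$. The first search space is $\operatorname{range}(Gz_0)$, and $z_{k+1}$ is the orthogonal projection of $z_k$ onto $\mathcal V_k^\perp$.

Define $A_k=z_k^Tz_k$ and $S_k=s_k^Ts_k$. Let $\Lambda_k$ and $\Theta_k$ be the diagonal matrices with entries

$$\lambda_{ki}=1+(A_k)_{ii},\qquad \theta_{ki}=(S_k)_{ii}/\lambda_{ki}.$$

Then $s_k^Tz_{k+1}=0$, $A_k=A_{k+1}+S_k$ and $g_k=z_k\Lambda_k$. It follows that

$$y_k=(s_k-z_{k+1}\Theta_k)\Lambda_k,\qquad s_k^Ty_k=S_k\Lambda_k. \tag{3}$$

Call the start *regular* if the square matrix $[z_0,Gz_0]$ is nonsingular. In that case $A_1$ and $S_0$ are positive definite.

Suppose that $A_{k+1}$ and $S_k$ are positive definite, and put $W_{k+1}=\Theta_k^{-1}S_k\Theta_k^{-1}$. Theorem 1 applies, so $z_{k+2}$ is the projection of $z_{k+1}$ onto the range of $s_k\Theta_k^{-1}-z_{k+1}$. Therefore

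$$A_{k+2}=A_{k+1}(A_{k+1}+W_{k+1})^{-1}A_{k+1},\qquad S_{k+1}^{-1}=A_{k+1}^{-1}+W_{k+1}^{-1}. \tag{4}$$

Both matrices are positive definite, and induction gives the following statement.

**THEOREM 2.** *For the function (1) with $n=2p$, a regular start and Assumption 1, every search space has dimension $p$, every $s_k^Ty_k$ is nonsingular, and (4) holds for all $k\ge0$.*

Write $\Phi$ for the map $(A_{k+1},S_k)\mapsto(A_{k+2},S_{k+1})$. It is defined on all pairs of positive definite matrices, and we study all of its orbits.

### 2.3. Identities for Two Columns

Henceforth $p=2$. For a positive definite $2\times2$ matrix $X$, put $\hat X=X/\sqrt{\det X}$ and

$$t(X)=\operatorname{tr}\hat X,\qquad m(X)=\hat X_{11}-\hat X_{22},\qquad h(X)=\hat X_{12},\qquad q(X)=\frac{m(X)}{t(X)}.$$

Direct calculation gives

$$t^2=4+m^2+4h^2,\qquad \operatorname{tr}(\hat X\hat Y^{-1})=\tfrac12[t(X)t(Y)-m(X)m(Y)]-2h(X)h(Y). \tag{5}$$

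Along an orbit, define

$$a_k=\operatorname{tr}A_k,\qquad d_k=\det A_k,\qquad \tau_k=\operatorname{tr}(A_{k+1}S_k^{-1}),\qquad J_k=\det(A_{k+1}S_k^{-1}),$$

$$\alpha_k=\frac{\det S_k}{d_k}=\frac1{1+\tau_k+J_k},\qquad \sigma_k=\sqrt{\alpha_k},\qquad \gamma_k=\sigma_k\sqrt{J_k},$$

$$L_k=\frac{1-\alpha_k}{\gamma_k}=\frac{\sigma_k(\tau_k+J_k)}{\sqrt{J_k}}.$$

Since $\tau_k\ge2\sqrt{J_k}$, we have

$$\sigma_k+\gamma_k\le1,\qquad L_k\ge1+\sigma_k. \tag{6}$$

For $k\ge1$, (4) gives $A_{k+1}S_k^{-1}=A_kS_k^{-1}-I=A_kW_k^{-1}$. Thus

$$\tau_k=\operatorname{tr}(A_kW_k^{-1}),\quad J_k=\frac{d_k}{\det W_k},\quad J_{k+1}=(\theta_{k1}\theta_{k2})^2J_k,\quad d_{k+1}=\alpha_kJ_kd_k, \tag{7}$$

and the last two identities also hold for $k=0$.

The adjugate is linear on $2\times2$ matrices, so (4) implies $S_k/\det S_k=A_k/d_k+W_k/\det W_k$. Normalizing this equation and $A_k=S_k+A_{k+1}$, we obtain

$$\hat S_k=\sigma_k\hat A_k+\gamma_k\hat W_k,\qquad \hat A_k=\sigma_k\hat S_k+\gamma_k\hat A_{k+1},\qquad \hat A_{k+1}=L_k\hat A_k-\sigma_k\hat W_k. \tag{8}$$

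The third identity follows from the first two. It shows in particular that $t(A_{k+1})\le L_kt(A_k)$.

Since $\sum_k\operatorname{tr}S_k\le a_0$, the numbers $\theta_{ki}\in(0,1)$ tend to zero. Hence $\sum_k\sqrt{J_k}<\infty$ and $\gamma_k\to0$.

For $\{i,j\}=\{1,2\}$, set $r_{ki}=(S_k^{-1})_{jj}/(A_k^{-1})_{jj}$. By (4),

$$r_{k+1,i}=1+\theta_{kj}^2\,r_{ki}\,\frac{(A_k^{-1})_{jj}}{(A_{k+1}^{-1})_{jj}}. \tag{9}$$

The last quotient is at most one. Consequently

$$(S_k)_{ii}=r_{ki}\,\alpha_k\,(A_k)_{ii},\qquad r_{ki}\to1. \tag{10}$$

Finally, the definition of $W_{k+1}$ gives

$$\hat W_{k+1}=\begin{pmatrix}(\lambda_{k1}/\lambda_{k2})(\hat S_k)_{22}&(\hat S_k)_{12}\\ (\hat S_k)_{12}&(\lambda_{k2}/\lambda_{k1})(\hat S_k)_{11}\end{pmatrix}. \tag{11}$$

With $\eta_k=(\theta_{k1}+\theta_{k2})/\sigma_k$, this yields

$$h(W_{k+1})=h(S_k),\qquad m(W_{k+1})=-m(S_k)+\eta_km(A_k). \tag{12}$$

By (10), $\eta_k^2=O(a_k\operatorname{tr}S_k)\to0$.

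## 3. FAILURE FROM ALMOST EVERY START

We write $u_k\asymp v_k$ if $u_k/v_k$ lies between two positive constants for all large $k$. In this section, constants may depend on the orbit. We put $\omega=1+\sqrt2$, so that $\omega=2+1/\omega$.

### 3.1. Three Types of Orbits

The number $q_k=q(A_k)$ compares the sizes of the two errors. Suppose that $q_kq_{k+1}>0$ for an index $k$ so large that $\eta_j\le1$ and $J_j<1$ for all $j\ge k$. After exchanging the columns if necessary, both numbers are positive. By (8) and (12),

$$m(W_{k+1})=-(\sigma_k^{-1}-\eta_k)\,m(A_k)+\sqrt{J_k}\,m(A_{k+1})\le\sqrt{J_k}\,m(A_{k+1}).$$

The last identity of (8) then gives

$$m(A_{k+2})\ge(L_{k+1}-\sqrt{J_k})\,m(A_{k+1})>0,\qquad q_{k+2}\ge(1-\sqrt{J_k})\,q_{k+1}. \tag{13}$$

The argument repeats at every later index. Since $\sum\sqrt{J_k}<\infty$ and $q_k<1$, the sequence $q_k$ has a positive limit $q_\infty$. Every orbit therefore belongs to one of three types:

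- **Type A:** $q_kq_{k+1}\le0$ for all large $k$.
- **Type B:** $q_k\to q_\infty$ with $|q_\infty|=1$.
- **Type C:** $q_k\to q_\infty$ with $0<|q_\infty|<1$.

In Types B and C we assume $q_\infty>0$ without loss of generality.

### 3.2. Orbits of Type C Stop Short of the Minimizer

Put $\nu_{ki}=(A_{k+1})_{ii}/\lambda_{ki}$. Expanding $\tau_{k+1}=\operatorname{tr}(A_{k+1}\Theta_kS_k^{-1}\Theta_k)$ gives the identity

$$\tau_{k+1}=\theta_{k1}\theta_{k2}\tau_k+(\theta_{k1}-\theta_{k2})(\nu_{k1}-\nu_{k2})\frac{(S_k)_{11}(S_k)_{22}}{\det S_k}. \tag{14}$$

On an orbit of Type C, both diagonal entries of $A_k$ and their difference are $\asymp a_k$. Since $a_k$ is bounded, the same is true of

$$\frac{(A_k)_{11}}{\lambda_{k1}}-\frac{(A_k)_{22}}{\lambda_{k2}}=\frac{(A_k)_{11}-(A_k)_{22}}{\lambda_{k1}\lambda_{k2}}.$$

Using (10) and $\lambda_{k+1,i}/\lambda_{ki}\to1$, we find

$$\theta_{k1}\asymp\theta_{k2}\asymp\theta_{k1}-\theta_{k2}\asymp\alpha_ka_k,\qquad \nu_{k1}-\nu_{k2}\asymp a_{k+1},\qquad \operatorname{tr}S_k^{-1}\asymp a_k/d_k.$$

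In particular,

$$\tau_k\le a_{k+1}\operatorname{tr}S_k^{-1}=O(a_ka_{k+1}/d_k). \tag{15}$$

Both terms in (14) are eventually positive, and the first is at most a constant times the second. Together with (7), this gives

$$\tau_{k+1}\asymp\frac{\alpha_k^2a_k^3a_{k+1}}{d_k},\qquad J_{k+1}\asymp\alpha_k^4a_k^4J_k. \tag{16}$$

**THEOREM 3.** *On an orbit of Type C, the two diagonal entries of $A_k$ have distinct positive limits, and $d_k\to0$. Moreover, $-\log\alpha_k\sim c\rho^k$ for some $c>0$, where $\rho=2.1149\ldots$ is the positive root of $\rho^3=4\rho+1$.*

*Proof.* The sequence $a_k$ decreases. We suppose that $a_k\to0$ and reach a contradiction in three steps.

*Step 1: the errors become parallel.* By (10) and (11), $q(W_k)\to-q_\infty$. Put

$$\psi_k=\frac{\sigma_kt(W_k)}{L_kt(A_k)}=\frac{d_k\operatorname{tr}W_k^{-1}}{(\tau_k+J_k)a_k}.$$

The last identity of (8) gives

$$a_{k+1}=(1-\psi_k)(1-\alpha_k)a_k,\qquad \psi_k\,[q_{k+1}-q(W_k)]=q_{k+1}-q_k.$$

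The second equation shows that $\psi_k\to0$. Since $J_k=o(\tau_k)$, the first then shows that

$$a_{k+1}\asymp\alpha_k\tau_ka_k. \tag{17}$$

Also, $\operatorname{tr}W_k^{-1}\asymp\alpha_{k-1}^2a_{k-1}^3/d_{k-1}\asymp\tau_k/a_k$ by (16). Hence

$$e_k:=d_k/a_k^2\asymp\psi_k\to0.$$

*Step 2: $\tau_k\ge1$ for arbitrarily large $k$.* Otherwise $\alpha_k\asymp1$, and (7), (16) and (17) give

$$a_{k+2}\asymp\frac{a_{k+1}^2a_k}{e_k},\qquad d_{k+2}\asymp\frac{d_{k+1}^2a_k^4}{d_k},\qquad e_{k+2}\asymp e_{k+1}^2e_k.$$

Put $E_k=-\log e_k>0$, $U_k=E_{k+1}+E_k/\omega$ and $V_k=\log a_{k+1}+(\log a_k)/\omega$. Then

$$U_{k+1}=\omega U_k+O(1),\qquad V_{k+1}=\omega V_k+E_k+O(1).$$

Because $U_k\to\infty$, the first recurrence shows that $U_k/\omega^k$ has a positive limit. Thus $\sum E_k/\omega^k=\infty$. The second recurrence now forces $V_k/\omega^k\to+\infty$, which is impossible because $a_k$ is bounded.

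*Step 3: the inequality $\tau_k\ge1$ persists.* Put $N_k=a_k^4/(\tau_k^2d_k)$. By (16) and (17),

$$\tau_{k+1}\asymp(\alpha_k\tau_k)^3N_k. \tag{18}$$

Substituting (17), (18) and $d_{k+1}=\alpha_kJ_kd_k$ into the definition of $N_{k+1}$ gives

$$N_{k+1}\asymp\frac1{\alpha_k^3J_kN_k}. \tag{19}$$

By (16), (19), (15) and $\alpha_k\tau_k\le1$,

$$J_{k+1}N_{k+1}\asymp\alpha_k\tau_k^2d_k\le\tau_kd_k=O(a_ka_{k+1})\to0.$$

Using (19) again, we conclude that $\alpha_{k-1}^3N_k\to\infty$.

If $k$ is large and $\tau_k\ge1$, then $\alpha_k\tau_k\ge\frac13$, so (18) gives

$$\tau_{k+1}\ge2\alpha_{k-1}^{-3}\ge2\max(1,\tau_{k-1}).$$

By Step 2 and induction, this holds for all large $k$. Hence $\sum\alpha_k<\infty$. But (10) says that

$$(A_{k+1})_{ii}=(1-r_{ki}\alpha_k)(A_k)_{ii}, \tag{20}$$

so the diagonal entries have positive limits. This is the desired contradiction.

Thus $a_k$ has a positive limit. Since $0<q_\infty<1$, the limits of the diagonal entries are positive and distinct.

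It remains to find the rate. We now have $\alpha_k\asymp\operatorname{tr}S_k\to0$ and $\tau_k\asymp1/\alpha_k$. Equations (16) and (7) give successively

$$d_k\asymp\alpha_k^2\alpha_{k+1},\qquad J_k\asymp\alpha_{k+1}\alpha_{k+2}/\alpha_k^3,\qquad \alpha_{k+3}\asymp\alpha_{k+1}^4\alpha_k.$$

So $u_k=-\log\alpha_k$ tends to infinity and satisfies $u_{k+3}=4u_{k+1}+u_k+O(1)$. The two characteristic roots other than $\rho$ lie in $(-2,0)$, whence $u_k=c\rho^k+O(2^k)$.

For a sufficiently large constant $K$, the numbers $v_k=u_k-K$ are eventually positive and satisfy $v_{k+3}\ge4v_{k+1}+v_k$. They therefore dominate a positive multiple of $\rho^k$, and $c>0$. ∎

### 3.3. Orbits of Types A and B Lie in Thin Sets

On positive definite $2\times2$ matrices we use the measure

$$\frac{dX_{11}\,dX_{22}\,dX_{12}}{(\det X)^{3/2}}=\text{const}\cdot d(\log\det X)\,\frac{dm\,dh}{t},$$

and we let $\mu$ be the product measure on pairs. By (5), for $R\ge1$ each of the regions

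$$\{|m|\le\delta,\ \log t\le R\},\qquad \{|h|\le\delta,\ \log t\le R\}$$

has $dm\,dh/t$ measure $O(\delta R)$.

**Type A.** Multiply the identity $m(A_{k+1})=L_km(A_k)-\sigma_km(W_k)$ by $m(A_k)$. For large $k$ the left side is nonpositive, so (6) gives $|m(A_k)|\le\frac12|m(W_k)|$. By (8) and (12),

$$|m(S_k)|\le(\tfrac12+\gamma_k)|m(W_k)|,\qquad |m(W_{k+1})|\le(\tfrac12+\gamma_k+\eta_k)|m(W_k)|.$$

Hence $m(A_k)$, $m(S_k)$ and $m(W_k)$ are all $O(0.55^k)$.

Since $S_k$ and $W_{k+1}$ have the same value of $h$, (5) and the arithmetic-geometric mean inequality give

$$\operatorname{tr}(\hat S_k\hat W_{k+1}^{-1})\le2+\tfrac14[m(S_k)-m(W_{k+1})]^2.$$

The two eigenvalues of this product are positive and reciprocal, so they are $1+O(0.55^k)$.

Put $T_k=\tau_k/\sqrt{J_k}$. Then $T_k=\operatorname{tr}(\hat A_{k+1}\hat S_k^{-1})$, while $T_{k+1}=\operatorname{tr}(\hat A_{k+1}\hat W_{k+1}^{-1})$ by (7). Thus $T_{k+1}\le(1+O(0.55^k))T_k$, and $T_k$ is bounded. It follows that $\tau_k\to0$, that $\alpha_k\to1$, and that $L_k$ is bounded. By (20), $a_k\to0$. By (8) and (10), $\log t(A_k)$ and $\log t(S_k)$ are $O(k)$.

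Let $\ell_k=\log d_k$. Since

$$\theta_{k1}\theta_{k2}=\frac{(1+h(S_k)^2)\,\alpha_kd_k}{\lambda_{k1}\lambda_{k2}},$$

(7) gives $\ell_{k+2}=2\ell_{k+1}+\ell_k+O(k)$. Equivalently,

$$\ell_{k+2}-\omega\ell_{k+1}=-\omega^{-1}(\ell_{k+1}-\omega\ell_k)+O(k).$$

Therefore $\ell_{k+1}-\omega\ell_k=O(k)$ and $\ell_k=O(\omega^k)$. In summary, the pair $(A,S)=(A_{k+1},S_k)$ satisfies

$$\begin{gathered}m(A),\,m(S)=O(0.55^k),\qquad \log t(A),\,\log t(S)=O(k),\\ \log\det A-\omega\log\det S=O(k),\qquad \log\det S=O(\omega^k).\end{gathered} \tag{21}$$

For fixed implied constants, (21) defines a set of $\mu$-measure $O(k^3(0.55^2\omega)^k)$. This tends to zero, since $0.55^2\omega<0.74$.

**Type B.** Here $(A_k)_{22}\to0$. By (20), $\sum\alpha_k=\infty$, and therefore $a_k\to0$. By (10) and (11), $q(W_k)\to-1$. Now (5) shows that

$$t(A_k)\to\infty,\qquad \frac{h(A_k)}{t(A_k)}\to0,\qquad T_k=\operatorname{tr}(\hat A_k\hat W_k^{-1})\sim t(A_k)t(W_k).$$

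For large $k$ we thus have $L_k\ge\sigma_kT_k\ge\sigma_kt(A_k)$. We also have $L_k\ge(1-\sigma_k^2)/\sqrt{J_k}$. Using the first bound when $\sigma_k\ge\frac12$ and the second otherwise, we get

$$L_k\ge\tfrac12\min\{t(A_k),\,J_k^{-1/2}\}\to\infty.$$

By (13), $t(A_k)\ge m(A_k)$ then grows at least geometrically. Hence $\sum1/L_k<\infty$.

By (6), (8) and (12),

$$|h(A_{k+1})|-|h(W_{k+1})|\ge(L_k-\sigma_k)|h(A_k)|-(\sigma_k+\gamma_k)|h(W_k)|\ge|h(A_k)|-|h(W_k)|.$$

If this difference were ever positive, it would remain positive. From then on we would have $|h(A_{k+1})|\ge(L_k-1)|h(A_k)|$, so $|h(A_k)|/t(A_k)$ would be bounded below by a positive multiple of $\prod(1-1/L_k)>0$. But this quotient tends to zero. Thus $|h(A_k)|\le|h(W_k)|$ for every $k\ge1$.

It follows that $|h(A_{k+1})|\le|h(W_{k+1})|=|h(S_k)|\le|h(W_k)|$. The third identity of (8) now gives $L_k|h(A_k)|\le2|h(W_k)|$, and the first gives

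$$|h(W_{k+1})|\le(2/L_k+\gamma_k)|h(W_k)|.$$

So $h(S_k)$ and $h(A_{k+1})$ decay faster than any geometric sequence.

A crude bound suffices for the other coordinates. Let $R_k=\max\{2,\|A_{k+1}^{-1}\|,\|S_k^{-1}\|\}$. Then $\|W_{k+1}^{-1}\|\le R_k$ and $\operatorname{tr}W_{k+1}=\sum_i\lambda_{ki}^2/(S_k)_{ii}=O(R_k)$. By (4), $R_{k+1}=O(R_k^3)$, so $\log R_k=O(3^k)$. Since $A_{k+1}$ and $S_k$ are bounded, both satisfy

$$h=O(10^{-k}),\qquad \log t=O(3^k),\qquad \log\det=O(3^k). \tag{22}$$

For fixed implied constants, these pairs form a set of $\mu$-measure $O(0.81^k)$.

### 3.4. A Nearly Invariant Measure

Write $\Phi(A,S)=(A',S')$, and factor the map as

$$(A,S)\mapsto(A,W)\mapsto(A,S')\mapsto(A-S',S').$$

In the first factor, $\theta_i=S_{ii}/(1+A_{ii}+S_{ii})$. The Jacobian matrix is triangular, with

$$\frac{\partial W_{ii}}{\partial S_{ii}}=\frac{2\theta_i-1}{\theta_i^2},\qquad \frac{\partial W_{12}}{\partial S_{12}}=\frac1{\theta_1\theta_2}.$$

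Inversion of a positive definite $2\times2$ matrix $X$ has absolute Jacobian $(\det X)^{-3}$, so the second factor contributes $(\det S'/\det W)^3$. The third factor preserves volume.

Since $\det W=\det S/(\theta_1\theta_2)^2$ and $\det A'=\det A\det S'/\det W$, the absolute Jacobian of $\Phi$ is

$$|1-2\theta_1|\,|1-2\theta_2|\left(\frac{\det A'\det S'}{\det A\det S}\right)^{3/2}.$$

Relative to $\mu$, it is just $|1-2\theta_1|\,|1-2\theta_2|$. This vanishes only on a null set, so preimages of null sets under $\Phi$ are null.

The region $\Omega=\{\operatorname{tr}(A+S)<\frac14\}$ is mapped into itself. The map is injective there, because $(A',S')$ determines $A$ and $W$, and $W_{ii}$ is strictly decreasing in $S_{ii}$ while $\theta_i<\frac12$. Along an orbit in $\Omega$, the sum of all the $\theta_{ki}$ is less than $\frac14$, so every product of the factors $1-2\theta_{ki}$ exceeds $\frac12$. Thus

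$$\mu(\Phi^k\mathcal E)\ge\tfrac12\mu(\mathcal E)\qquad\text{for all $k$ and all Borel sets }\mathcal E\subset\Omega. \tag{23}$$

Fix an integer $K$. Let $\mathcal E$ consist of the pairs in $\Omega$ whose orbits satisfy (21) for all $k\ge1$ with implied constant $K$. Then $\mu(\Phi^k\mathcal E)\to0$, so $\mu(\mathcal E)=0$ by (23). The same argument applies to (22).

Taking the union over $K$, we see that the pairs of Types A and B in $\Omega$ form a null set. Every orbit of either type enters $\Omega$, and discarding initial terms does not change the type. This proves the following result.

**THEOREM 4.** *Almost every pair of positive definite $2\times2$ matrices has an orbit of Type C.*

### 3.5. Return to the Algorithms

Let $n=4$, and let $G$ have distinct eigenvalues, with orthonormal eigenvectors $w_1,\dots,w_4$ in increasing order of eigenvalue. For a unit vector $u$, put

$$\beta(u)=1-\frac{(u^TGu)^2}{\|Gu\|^2}.$$

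Take unit vectors $u\in\operatorname{span}(w_1,w_4)$ and $v\in\operatorname{span}(w_2,w_3)$ that are not eigenvectors. For nonsingular $R$, the start $z_0=[u,v]R$ is regular, and

$$A_0=R^TR,\qquad A_1=R^T\operatorname{diag}(\beta(u),\beta(v))R. \tag{24}$$

In particular $\det[z_0,Gz_0]$ is a nonzero polynomial, so almost every start is regular.

The numbers $\beta(u)$ and $\beta(v)$ independently take all sufficiently small positive values. By simultaneous diagonalization, the image of the rational map $z_0\mapsto(A_1,S_0)$ therefore contains an open set. By Sard's theorem the map is a submersion somewhere, and hence, being rational, almost everywhere. Its preimages of null sets are null, so almost every start has an orbit of Type C. For such a start, Theorem 3 and (10) show that the step lengths are $\asymp\sigma_k=\exp(-(c/2+o(1))\rho^k)$.

It remains to exclude breakdown of the unsymmetrized formulas (2). For a regular start, apply them to the pairs $s_k,y_k$ determined by Theorem 1, expressed in the original variables. The determinant of each updated matrix is a rational function of the start.

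At $z_0=[u,v]$, all the $A_k$ and $S_k$ are diagonal. By (3), every $s_k^Ty_k$ is then symmetric positive definite, and so is every updated matrix. None of these countably many rational functions vanishes identically, so Assumption 1 holds at every step for almost every start. We have reached the main result.

**THEOREM 5.** *Let $f$ be given by (1) on $\mathbb R^4$, where $\varepsilon>0$ and $G$ is symmetric positive definite with distinct eigenvalues. Let $p=2$ and $B_0=I$, and minimize exactly over each search space. For Lebesgue almost every $x_0\in\mathbb R^{4\times2}$, the following statements hold.*

1. *Block-BFGS and block-DFP, symmetrized or not, are defined at every step and have independent search directions. They generate the same points as every other update satisfying Assumption 1.*
2. *The matrices $x_k$ converge to a limit $x_\infty$, and neither column of $x_\infty$ is a stationary point of $f$. The two columns are parallel and have different values of $f$.*
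3. *For some $c>0$, $\|x_k-x_\infty\|=\exp(-(c+o(1))\rho^k)$, where $\rho=2.1149\ldots$ is the positive root of $\rho^3=4\rho+1$.*

## 4. SOME FURTHER EXAMPLES

### 4.1. The Best Possible Guarantee

Theorem 5 does not say how far the limit lies from the minimizer. Let $\kappa$ be the condition number of $G$, and put $\|x\|_G=(x^TGx)^{1/2}$. The Kantorovich inequality states that the maximum of $\beta$ is $\beta_*=((\kappa-1)/(\kappa+1))^2$, attained in $\operatorname{span}(w_1,w_4)$. The first search space contains both gradients, and later steps do not increase $f$. Hence

$$\|x_{ki}\|_G\le\frac{\kappa-1}{\kappa+1}\,\|x_{0i}\|_G\qquad(k\ge1,\ i=1,2). \tag{25}$$

All the later steps together cannot improve this constant.

**THEOREM 6.** *Let $f$, $p$, $B_0$ and the searches be as in Theorem 5, let Assumption 1 hold, and let $\delta>0$. Every neighborhood of $0\in\mathbb R^{4\times2}$ contains a nonempty open set of regular starts for which*

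$$\|x_{ki}\|_G\ge\Big(\frac{\kappa-1}{\kappa+1}-\delta\Big)\|x_{0i}\|_G\qquad\text{for all $k$ and } i=1,2.$$

*Proof.* Fix any $b>0$. In (24), choose $\beta(u)=\beta_*$ and $\beta(v)=\xi^6$ with $\xi>0$ small, and take $z_0=b\,[2u+\xi v,\ u]$. Then

$$A_0=b^2\begin{pmatrix}4+\xi^2&2\\2&1\end{pmatrix},\qquad A_1=b^2\begin{pmatrix}4\beta_*+\xi^8&2\beta_*\\2\beta_*&\beta_*\end{pmatrix}.$$

In this proof, constants depend only on $b$ and $G$, and estimates hold at every index stated. We have

$$\alpha_0\asymp1,\qquad d_0\asymp\xi^2,\qquad d_1\asymp\xi^8,\qquad J_k\le J_0<1.$$

Also $r_{0i}=1+O(\xi^2)$ by direct calculation, and $r_{1i}=1+O(\xi^6)$ by (9).

Suppose that $\alpha_1+\dots+\alpha_k\le\delta_0$, where $\delta_0$ is a small constant. For $k=0$ this condition is empty. Since $\theta_{ji}\le r_{ji}\alpha_j$, induction in (9) and (20) gives

$$r_{ji}=1+O(\delta_0+\xi^2),\qquad (A_{j+1})_{ii}=(1+O(\delta_0))(A_1)_{ii}\qquad(0\le j\le k).$$

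The ratio of the two diagonal entries therefore stays close to $4$. If $\delta_0$ and $\xi$ are small enough, the derivation of (16) applies with uniform constants and gives

$$\tau_{j+1}\asymp\alpha_j^2/d_j,\qquad J_{j+1}\asymp\alpha_j^4J_j\qquad(0\le j\le k). \tag{26}$$

Taking $k=0$ and then $k=1$, we obtain $\alpha_1\asymp\xi^2$ and $\alpha_2\asymp\xi^4$. For $k\ge2$, (26) gives $d_j\asymp\alpha_j^2\alpha_{j+1}$ for $j<k$. With (7), this yields

$$\alpha_{k+1}\le\frac1{\tau_{k+1}}\asymp\frac{d_k}{\alpha_k^2}\asymp\frac{\alpha_{k-1}\alpha_{k-2}^3d_{k-1}^2}{\alpha_k^2\,d_{k-2}}\asymp\alpha_{k-1}^4\alpha_{k-2}.$$

For small $\xi$, it follows inductively that $\alpha_{k+1}\le\alpha_{k-1}/2$ and that

$$\alpha_1+\dots+\alpha_{k+1}\le2(\alpha_1+\alpha_2)=O(\xi^2)<\delta_0.$$

The induction thus continues indefinitely. By (20), $(A_k)_{ii}\ge(\beta_*-O(\xi^2))(A_0)_{ii}$ for all $k$, which gives the claimed inequality when $\xi$ is small.

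The initial estimates involve only $A_0$ and $A_1$. With slightly weaker constants they hold throughout a neighborhood of $z_0$. Finally, $b$ can be taken arbitrarily small. ∎

### 4.2. Failure with Symmetric Positive Definite Secant Updates

The theory in [7] assumes that $s^Ty$ is symmetric, whereas the matrix $S_k\Lambda_k$ in (3) usually is not. Restoring this hypothesis does not restore convergence.

**THEOREM 7.** *For every $\delta\in(0,1)$ there are a symmetric positive definite matrix $\tilde G$, a function $\phi:\mathbb R^4\to\mathbb R$ with Lipschitz continuous Hessian satisfying*

$$(1-\delta)\tilde G\preceq\nabla^2\phi\preceq(1+\delta)\tilde G,$$

*and two initial guesses with the following property. With $B_0=I$, exact subspace minimization and any updates satisfying Assumption 1, every $s_k^Ty_k$ is symmetric positive definite, and both columns converge to nonstationary points of $\phi$.*

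*Proof.* Take a run of Type C in the $z$ variables. Its gradients converge to a matrix $g_\infty$ with distinct nonzero columns. We keep the gradients and rescale the steps, setting

$$\tilde s_k=s_k\Lambda_k,\qquad \tilde x_k=g_\infty-\sum_{j\ge k}\tilde s_j.$$

By (3), $\tilde s_k^Ty_k=\Lambda_kS_k\Lambda_k$ is symmetric positive definite. Since $\sigma_{k+1}/\sigma_k\to0$, we also have

$$g_k-\tilde x_k=\sum_{j\ge k}z_{j+1}\Theta_j\Lambda_j=O(\sigma_k^2),\qquad b_{ki}:=\tfrac12\|\tilde x_{ki}-g_{\infty i}\|\asymp\sigma_k.$$

For $K$ large, the closed balls with centers $\tilde x_{ki}$ and radii $b_{ki}$, $k\ge K$, are disjoint and exclude both columns of $g_\infty$. Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. Define

$$\phi(x)=\tfrac12\|x\|^2+\sum_{k\ge K}\sum_{i=1}^2\chi\Big(\frac{x-\tilde x_{ki}}{b_{ki}}\Big)(g_{ki}-\tilde x_{ki})^T(x-\tilde x_{ki}).$$

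The derivatives of order $j\le3$ of the $(k,i)$ term are $O(\sigma_k^{3-j})$. The series therefore converges in $C^2$, and $\|\nabla^2\phi-I\|\le\delta$ if $K$ is large. The supports are disjoint, so the partial sums have uniformly bounded third derivatives, and $\nabla^2\phi$ is Lipschitz continuous.

By construction, $\nabla\phi(\tilde x_{ki})=g_{ki}$ and $\tilde s_k^Tg_{k+1}=0$. Hence $\tilde x_{k+1,i}$ minimizes $\phi$ over $\tilde x_{ki}+\operatorname{range}(\tilde s_k)$. Furthermore, $\operatorname{range}(\tilde s_{k+1})=\operatorname{range}(y_k)^\perp$. By Theorem 1, a run that starts at $\tilde x_K$ with search space $\operatorname{range}(\tilde s_K)$ follows the entire sequence. Its gradients tend to the nonzero columns of $g_\infty$.

The matrix $-\tilde s_K^Tg_K=\tilde s_K^Ty_K$ is symmetric positive definite. Applying the DFP formula to $I$ with the pair $(\tilde s_K,-g_K)$ therefore produces a symmetric positive definite $B$ with $B\tilde s_K=-g_K$. This $B$ gives the required first search space. The change of variables $x\mapsto B^{1/2}x$ turns it into the identity and gives the theorem with $\tilde G=B^{-1}$. ∎

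On this example, the original block-BFGS and block-DFP matrices are symmetric positive definite and satisfy the secant condition at every step. The block PSB and Greenstadt methods of [7] generate the same points as long as their matrices are nonsingular.

## 5. CONCLUDING REMARKS

We have shown that the termination theorem of O'Leary and Yeremin [7] cannot be supplemented by a convergence theorem for the same algorithms on all smooth uniformly convex functions. For $n=4$ and $p=2$, such a theorem is false locally, false for almost every start, and false for arbitrarily small $\varepsilon$ in (1). Theorem 7 shows that assuming $s^Ty$ symmetric positive definite does not yield global convergence either.

Earlier failures of quasi-Newton methods are of a different kind. Thompson [11] used functions with irregular features, such as unbounded or discontinuous gradients. Powell [9], Mascarenhas [6] and Dai [1] used nonconvex functions. Recent counterexamples are due to Diao [2] for BFGS-type methods with strong Wolfe searches and to Liu et al. [5] for DFP. These all concern a single sequence of iterates, for which Powell's theorem [8] rules out failure with exact searches on a smooth uniformly convex function. In Theorem 5 the searches are exact, the function is a fixed convex quartic, and success has probability zero.

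Two of our devices come from that literature. Theorem 1 is the block form of the observation, used in [9], that conjugacy determines the search direction in two variables. The proof of Theorem 7 follows the established practice of choosing the iterates first and interpolating a function afterwards.

Schnabel [10] showed that a symmetric positive definite multiple secant update exists exactly when $s^Ty$ is symmetric positive definite. Theorem 7 exhibits a further obstacle, which is present when his condition always holds. Gao and Goldfarb [4] proved global and superlinear convergence, under the usual convexity and smoothness assumptions, for a different method also called block BFGS. It follows one sequence of points, uses Hessian-vector products, and filters out nearly dependent steps, so there is no conflict with our results.

The almost-everywhere result is proved only for $n=4$ and $p=2$, in exact arithmetic. For some starts the false limit may be too close to the minimizer to matter in computation, although Theorem 6 gives open sets of starts for which nearly all progress ends after one step.

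In the failing runs the two gradients become parallel without ever being dependent. An implementation that deflates or restarts at a fixed tolerance would eventually intervene, and our theorems do not cover it. Merely orthonormalizing the directions has no effect, since it leaves the search space unchanged.
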